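\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf d}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dd}{\mathrm d}
\newcommand{\sfq}{\mathsf q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}
\newtheorem{Rem}{Remark}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}[section]

\title{Sharp Rates for Schr\"odinger Potential Estimation\\
from Unpaired Data at Every Time Horizon}
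\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger bridges are learned from unpaired samples by minimizing an
empirical Kullback--Leibler risk over a class of potentials. Puchkin, Suchkov,
Naumov and Belomestny obtained nearly parametric rates for this estimator for a
compactly supported source and an Ornstein--Uhlenbeck reference process whose
horizon grows with the sample size $n$. We prove an oracle inequality for every
positive reference kernel, with no mixing or support conditions. For a class with
$D$ parameters, the remainder has order $D/n+\sqrt{D\eta(n)/n}$ up to a logarithm
and the size of the envelope of the class, where $\eta$ measures the tail of the
cross-ratio of the kernel. This rate is minimax optimal. In the original model it
gives fast rates at every fixed horizon. For unbounded marginals we determine the
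exact minimax exponent. In particular, for sub-Gaussian marginals it equals $1$
above an explicit critical horizon and decreases continuously to $1/2$ below it.
\end{abstract}

\section{Introduction}

Unpaired data translation asks for a coupling of two densities $\rho_0$ and
$\rho_T$ on $\R^d$ that are observed separately. The Schr\"odinger bridge selects
the coupling closest in relative entropy to $\rho_0(x)\sfq_T(y\,|\,x)$, where
$\sfq_T$ is the transition density of a reference Markov process. Let
$\cY\subseteq\R^d$ be a Borel set carrying $\rho_T$. For a log-potential
$\varphi:\cY\to\R$, put
\[
 \cT_T[e^\varphi](x)=\int_{\cY}e^{\varphi(y)}\sfq_T(y\,|\,x)\,\dd y,
 \qquad
 \pi^\varphi(x,y)=\frac{\rho_0(x)\,\sfq_T(y\,|\,x)\,e^{\varphi(y)}}
 {\cT_T[e^\varphi](x)}.
\]
As in \cite{PSNB}, we work in the standard situation where the optimal coupling
is $\pi^*=\pi^{\varphi^*}$ for some $\varphi^*$; see \cite{Leonard}. The data are
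i.i.d.\ points $Z_1,\dots,Z_n\sim\rho_0$ and i.i.d.\ points
$Y_1,\dots,Y_n\sim\rho_T$. Our upper bounds allow any dependence between the two
samples. Given a class $\Phi$, we study $\widehat\pi=\pi^{\widehat\varphi}$, where
\begin{equation}\label{eq:erm}
 \widehat\varphi\in\operatorname*{argmin}_{\varphi\in\Phi}\widehat\cL(\varphi),
 \qquad
 \widehat\cL(\varphi)=\frac1n\sum_{j=1}^n\log\cT_T[e^\varphi](Z_j)
 -\frac1n\sum_{i=1}^n\varphi(Y_i).
\end{equation}
We look for the smallest $\Upsilon$ such that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:oracle}
 \KL(\pi^*,\widehat\pi)-\Delta\lesssim\sqrt{\Upsilon\Delta}+\Upsilon,
 \qquad \Delta=\inf_{\varphi\in\Phi}\KL(\pi^*,\pi^\varphi).
\end{equation}

The leading example of a reference is the Ornstein--Uhlenbeck (OU) process
$\dd X_t=b(m-X_t)\dd t+\Sigma^{1/2}\dd W_t$. The substitution
$x\mapsto\Sigma^{-1/2}(x-m)$ preserves divergences, so we take $m=0$ and
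$\Sigma=I_d$. Then
\begin{equation}\label{eq:ou}
 \sfq_T(\cdot\,|\,x)=\cN(e^{-bT}x,\sigma^2I_d),\qquad
 \sigma^2=\frac{1-e^{-2bT}}{2b},\qquad
 a:=\frac{e^{-bT}}{\sigma^2}=\frac b{\sinh(bT)}.
\end{equation}
We allow any $b\in\R$. The value $b=0$ gives Brownian motion, with $\sigma^2=T$
and $a=1/T$.

For this process, Puchkin, Suchkov, Naumov and Belomestny \cite{PSNB} proved
\eqref{eq:oracle} with a nearly parametric $\Upsilon$ when $\rho_0$ has bounded
support and $bT\gtrsim\log\log n$. They suggested that the last condition may be
needed for fast rates. They also asked about unbounded sources, heavy-tailed
targets and other reference processes.

\paragraph{Contribution.}
\begin{itemize}
\item We prove \eqref{eq:oracle} for an arbitrary positive kernel, under
integrability conditions on the class $\Phi$ only (Theorem~\ref{th:main}). A
minimax lower bound matches it up to a logarithm (Theorem~\ref{th:lower}).
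\item In the model of \cite{PSNB}, fast rates hold for every $T>0$. For large $T$
the remainder is also smaller than theirs, and it stays finite when $\Delta=0$
(Theorem~\ref{th:bounded}).
\item For marginals with prescribed tails we find the exact minimax exponent
(Theorem~\ref{th:tails}). For sub-Gaussian marginals with parameters $v_0,v_1$,
it equals
\begin{equation}\label{eq:exponent}
 \min\Big\{1,\ \frac12+\frac{\sinh(bT)}{4b\,v_0v_1}\Big\}.
\end{equation}
The slow phase is absent if the source satisfies a Poincar\'e inequality, for
example if it is Gaussian (Theorem~\ref{th:poincare}).
\end{itemize}

\paragraph{Notations.}
The pairs $(X,Y)$ and $(X',Y')$ are independent with law $\pi^*$. We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for
the norm and inner product of $L_2(\pi^*)$, and $\sd=\sqrt{\Var}$. The symbols
$\lesssim,\gtrsim,\asymp$ hide absolute constants only. For $\varphi\in\Phi$, set
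\[
 f_\varphi=\varphi-\varphi^*,\qquad
 g_\varphi=\log\frac{\cT_T[e^\varphi]}{\cT_T[e^{\varphi^*}]},\qquad
 h_\varphi(x,y)=f_\varphi(y)-g_\varphi(x)
 =\log\frac{\pi^\varphi(x,y)}{\pi^*(x,y)}.
\]

\section{Related work}

Korotin, Gushchin and Burnaev \cite{Korotin} bounded the expected excess risk of
\eqref{eq:erm} by $\cO(n^{-1/2})$ for Gaussian mixture potentials and compactly
supported marginals. The closest result to ours is \cite[Theorem~1]{PSNB}. It
concerns the kernel \eqref{eq:ou} with $b>0$, the space $\cY=\R^d$, and a class
$\Phi=\{\varphi_\theta:\theta\in\Theta\subseteq[-1,1]^D\}$ such that
\begin{equation}\label{eq:model}
\begin{gathered}
 -L|y|^2-M\le\varphi(y)\le M\quad\text{and}\quad\cT_\infty\varphi=0
 \qquad\text{for }\varphi\in\Phi\cup\{\varphi^*\},\\
 |\varphi_\theta(y)-\varphi_{\theta'}(y)|
 \le\Lambda_0(1+|y|^2)\,|\theta-\theta'|_\infty .
\end{gathered}
\end{equation}
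Here $\cT_\infty$ is the mean under $\cN(0,I_d/(2b))$. Our change of coordinates
affects only $\Lambda_0$. Suppose that $|X|\le R$, that $\rho_T$ is sub-Gaussian,
and that $bT\gtrsim\log\log n\vee\log(d+LR^2+Ld^2/b+M)$. Their theorem then gives
\eqref{eq:oracle} with $\Upsilon$ equal to
\begin{equation}\label{eq:old}
 \Big(1\vee\frac Lb\Big)(M+d)\,D
 \Big(M+\log\frac{(L\vee\Lambda_0)nd}{\delta}\Big)\frac{\log n}{n}
 \Big(1\vee\log\frac{(b\vee L)(M+d)}{b\Delta}\Big).
\end{equation}

Patarusau, Puchkin and Yakovlev \cite{PPY} later controlled the approximation
error of neural network potentials. They treat a known Gaussian source and the
loss on the terminal marginal, and they also require $bT\gtrsim\log\log n$. The
paper \cite{BNPS} minimizes a fixed-point residual and obtains a rate of order
$n^{-1/2}$ up to logarithms.

A different estimator solves entropic optimal transport between the empirical
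measures. It has parametric rates on compact spaces \cite{RS,Belomestny}, and also
when one marginal is finitely supported and the other is sub-Gaussian \cite{GM}.
Minimax rates on the cube, jointly in $n$ and the regularization, appear in
\cite{LOW}. These results do not cover two unbounded marginals.

Several ideas below come from earlier work. The supremum of the cross-ratio of a
kernel determines Birkhoff's contraction coefficient \cite{Birkhoff}. It is used
for statistical purposes in \cite{Belomestny}, and Birkhoff's method is extended
to unbounded costs in \cite{Eckstein}. The fact that $\pi^*$ and $\sfq_T$ have the
same cross-ratio is a case of cyclical invariance \cite{GNB}. Controlling a linear
fluctuation by the norm of a Hilbert-valued mean is in the spirit of \cite{RS}.
Functional inequalities for the source were used to obtain curvature of the
semi-dual in \cite{Delalande,CDV}. Finally, a sub-Gaussian threshold caused by
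rare distant clusters is known for Gaussian smoothing of empirical measures
\cite{GGNP,BJPR}, and our lower bound uses clusters of that kind. The new tool is
the decomposition in Lemma~\ref{lem:decomp}.

\section{Main Result}

We first state the general inequality and then apply it to the OU process. The
only requirement on the reference process is positivity.

\begin{As}\label{as:kernel}
The kernel satisfies $0<\sfq_T(y\,|\,x)<\infty$ on $\R^d\times\cY$, and
$\cT_T[e^\varphi](X)<\infty$ almost surely for $\varphi\in\Phi\cup\{\varphi^*\}$.
\end{As}

The next condition involves differences of log-potentials only, so it does not
restrict the growth of $\varphi^*$ itself.

\begin{As}\label{as:envelope}
There are $B\ge1$ and functions $\xi_0,\xi_1\ge0$ such that
$|g_\varphi|\le B+\xi_0$ and $|f_\varphi|\le B+\xi_1$ for all $\varphi\in\Phi$, and
\[
 \E e^{\xi_0(X)/B}\le1+1/n,\qquad \E e^{\xi_1(Y)/B}\le1+1/n .
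\]
\end{As}

If $|\varphi-\varphi^*|\le B$ for all $\varphi\in\Phi$, this holds with
$\xi_0=\xi_1=0$, however heavy the tails of the marginals are. For sub-exponential
envelopes it holds with $B=\cO(\log n)$; see Appendix~\ref{sec:assumptions}. The
last condition bounds the size of the class.

\begin{As}\label{as:lip}
We have $\Phi=\{\varphi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[-1,1]^D$,
and
\[
 |g_{\varphi_\theta}-g_{\varphi_{\theta'}}|\le J_0\,|\theta-\theta'|_\infty,
 \qquad
 |f_{\varphi_\theta}-f_{\varphi_{\theta'}}|\le J_1\,|\theta-\theta'|_\infty
\]
for some functions $J_0,J_1$ with $\E J_0(X)\vee\E J_1(Y)\le\Lambda$, where
$\Lambda\ge1$.
\end{As}

The rate is governed by the cross-ratio
\[
 \Gamma=\frac{\sfq_T(Y\,|\,X)\,\sfq_T(Y'\,|\,X')}
 {\sfq_T(Y'\,|\,X)\,\sfq_T(Y\,|\,X')},
\]
which is the likelihood ratio between the true pairing of two draws and the
swapped pairing. For the kernel \eqref{eq:ou},
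$\log\Gamma=a(X-X')^\top(Y-Y')$. For $s>0$, let
\begin{equation}\label{eq:eta}
 \eta(s)=\text{the smallest median of }\
 \E\big[\,1\wedge(\Gamma/s)\,\big|\,X',Y'\big].
\end{equation}
For $\delta\in(0,1)$ we abbreviate
\[
 t=\log(12/\delta),\qquad H=D\log(3\Lambda n)+t .
\]

\begin{Th}\label{th:main}
Under Assumptions \ref{as:kernel}--\ref{as:lip}, for all $n\ge1$ and
$\delta\in(0,1)$, inequality \eqref{eq:oracle} holds with probability at least
$1-\delta$ for
\[
 \Upsilon=B\left(\frac Hn+\sqrt{\frac{H\,\eta(n/t)}n}\right).
\]
\end{Th}

\begin{Rem}\label{rem:eta}
By dominated convergence $\eta(s)\to0$ as $s\to\infty$, and Markov's inequality
gives $\eta(s)\le2\,\E\Gamma/s$. Thus $\E\Gamma<\infty$ suffices for fast rates.
For instance, the density of an isotropic $\alpha$-stable process, $\alpha<2$, is
comparable to $(1+|x-y|)^{-d-\alpha}$. By the Cauchy--Schwarz inequality,
$\E\Gamma$ is then finite if both marginals have moments of order $2(d+\alpha)$.
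\end{Rem}

Since $\eta(n/t)\le t\eta(n)$, integrating the tail bound gives
\[
 \E\,\KL(\pi^*,\widehat\pi)\lesssim
 \Delta+B\log(3\Lambda n)\Big(\frac Dn+\sqrt{\frac{D\eta(n)}n}\Big).
\]
Apart from the logarithm, no estimator improves this dependence on $D$, $n$ and
$\eta$. To state this, define
\[
 \mathcal R_n(\rho_0,\Phi)=\inf_{\widetilde\pi}\sup_{\varphi^*\in\Phi}
 \E\,\KL(\pi^{\varphi^*},\widetilde\pi).
\]
The infimum is over all probability measures $\widetilde\pi$ computed from two
independent samples of size $n$, with $\rho_0$ and $\Phi$ known.

\begin{Th}\label{th:lower}
There is an absolute constant $C$ with the following property. Take any kernel
\eqref{eq:ou}, any $1\le D\le d$ and any $\eta_0\in[CD/n,1]$. There exist $\rho_0$,
$\cY$ and $\Phi$ such that, for every $\varphi^*\in\Phi$, Assumptions
\ref{as:kernel}--\ref{as:lip} hold with $B=\Lambda=1$ and $\eta(n)\le\eta_0$, while
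\[
 \mathcal R_n(\rho_0,\Phi)\gtrsim\frac Dn+\sqrt{\frac{D\eta_0}n}.
\]
\end{Th}

We now return to the model of \cite{PSNB}.

\begin{Th}\label{th:bounded}
Consider the kernel \eqref{eq:ou} with arbitrary $b,T>0$. Assume \eqref{eq:model}
and $|X|\le R$. Put
\[
 r^2=\frac{2bR^2}{e^{2bT}-1},\qquad M_T=M+\frac{d/2+bR^2}{e^{2bT}-1},\qquad
 \Lambda=1+\Lambda_0\Big(1+\frac{4(2M_T+d)}b\Big).
\]
Then \eqref{eq:oracle} holds with probability at least $1-\delta$ for
\[
 \Upsilon=\Big(1\vee\frac Lb\Big)(M_T+d+\log n)\,
 \frac{H+e^{7r\sqrt{M_T}}\sqrt{Ht}}n .
\]
If $e^{2bT}\ge1+d+bR^2(1+M)$, one may take
\begin{equation}\label{eq:new}
 \Upsilon=\Big(1\vee\frac Lb\Big)(M+d+\log n)\,
 \frac{D\log(3\Lambda n)+\log(1/\delta)}n .
\end{equation}
\end{Th}

Hence the horizon need not grow with $n$. Compared with \eqref{eq:old}, the bound
\eqref{eq:new} replaces the product $(M+d)\log n$ by a sum and separates $D$ from
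$\log(1/\delta)$. It also drops the factor $\log(1/\Delta)$, which makes
\eqref{eq:old} infinite in the well-specified case.

For an unbounded source the horizon does affect the exponent. Let
$Q_0,Q_1:[1,\infty)\to(0,\infty)$ be nondecreasing and unbounded, and consider
marginals satisfying
\begin{equation}\label{eq:tails}
 \p\big(|X|>Q_0(\ell)\big)\le e^{-\ell},\qquad
 \p\big(|Y|>Q_1(\ell)\big)\le e^{-\ell}\qquad\text{for all }\ell\ge1 .
\end{equation}
By the \emph{sub-Gaussian case} we mean $Q_i(\ell)=v_i(\sqrt d+\sqrt{2\ell})$.
Every centered sub-Gaussian vector with variance proxy $v_i^2$ obeys this tail
bound \cite{HKZ}.

\begin{Th}\label{th:tails}
Consider the kernel \eqref{eq:ou}, and suppose that
$\tau=\lim_{\ell\to\infty}aQ_0(\ell)Q_1(\ell)/\ell$ exists in $[0,\infty]$.
\begin{enumerate}
\item[(i)] Under Assumptions \ref{as:kernel}--\ref{as:lip} and \eqref{eq:tails},
inequality \eqref{eq:oracle} holds with probability at least $1-\delta$ for
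\[
 \Upsilon=\frac{CBH}n\quad\text{if }\tau<1,\qquad
 \Upsilon=CB\bigg(\frac Hn+\sqrt{\frac Hn}\Big(\frac tn\Big)^{1/(2\tau')}\bigg)
 \quad\text{if }1\le\tau<\tau'.
\]
Here $C$ depends only on $a,Q_0,Q_1$ and $\tau'$.
\item[(ii)] Let $\beta=1$, or let $\beta=\frac12+\frac1{2\tau'}$ with
$1<\tau'<\tau$. For every large $n$ there are $\rho_0,\cY,\Phi$ with
$\mathcal R_n(\rho_0,\Phi)\gtrsim n^{-\beta}$, such that \eqref{eq:tails} and
Assumptions \ref{as:kernel}--\ref{as:lip} hold with $D=B=\Lambda=1$ for all
$\varphi^*\in\Phi$.
\item[(iii)] Consider the sub-Gaussian case with fixed $d,v_0,v_1,T$ and $b>0$.
Conditions \eqref{eq:model} with $L,\Lambda_0=\cO(1)$ and $M=\cO(\log n)$ imply
Assumptions \ref{as:kernel}--\ref{as:lip} with $B,\Lambda=\cO(\log n)$. For
$1<\tau'<\tau$, the lower bound $n^{-1/2-1/(2\tau')}$ holds already for
one-parameter models satisfying these conditions and \eqref{eq:tails}.
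\end{enumerate}
\end{Th}

So the minimax exponent is $\min\{1,\frac12+\frac1{2\tau}\}$. For $\tau=\infty$ the
upper bound is Theorem~\ref{th:main} with $\eta\le1$. In the sub-Gaussian case
$\tau=2av_0v_1$, which gives \eqref{eq:exponent}, and the critical horizon solves
$\sinh(bT)=2bv_0v_1$. For Weibull tails $Q_i(\ell)=c_i\ell^{\gamma_i}$, the exponent
is $1$ at every horizon if $\gamma_0+\gamma_1<1$, and $1/2$ at every horizon if
$\gamma_0+\gamma_1>1$.

The slow rates are caused by sources with isolated clusters. A Poincar\'e
inequality excludes these.

\begin{Th}\label{th:poincare}
Consider the kernel \eqref{eq:ou} under Assumptions \ref{as:kernel}--\ref{as:lip},
with $\cT_T[e^{\varphi^*}]$ finite on $\R^d$. Suppose that
$\Var\,w(X)\le C_P\,\E|\nabla w(X)|^2$ for all bounded smooth $w$, and let $V$
satisfy $\E(|Y|^2-V)_+\le V/n$. Then \eqref{eq:oracle} holds with probability at
least $1-\delta$ for
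\[
 \Upsilon=(1+a^2C_PV)\,\frac{BH}n .
\]
\end{Th}

For a sub-Gaussian target one can take $V\lesssim v_1^2(d+\log n)$. Since
$a\le1/T$, the extra factor is then polynomial in $d$ and $1/T$.

\section{Conclusion}

The statistical price of not observing the pairing is at most
$\sqrt{D\eta(n)/n}$ up to a logarithm and the envelope $B$, and this price is
attained. It depends on the tail of the cross-ratio, and no ergodicity of the
reference process is needed. Some points remain open. We have not closed the
logarithmic gap between Theorems~\ref{th:main} and~\ref{th:lower}, shown that the
dependence on $B$ is optimal, or studied the approximation error $\Delta$. The
lower bound in Theorem~\ref{th:lower} uses $d\ge D$, and the one in
Theorem~\ref{th:tails}(iii) uses $M$ of order $\log n$.

\appendix

\section{On Assumptions \ref{as:envelope} and \ref{as:lip}}
\label{sec:assumptions}

Let $F\ge0$ be a random variable with $\E e^{F/c}\le e^k$. For
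$B\ge c(1+k+\log n)$ we have
\begin{equation}\label{eq:subexp}
 \E e^{(F-B)_+/B}\le\E e^{(F-B)_+/c}\le1+e^{k-B/c}\le1+1/n .
\end{equation}
So a sub-exponential envelope $F$ fits Assumption~\ref{as:envelope} with
$\xi=(F-B)_+$. The next lemma provides envelopes in the model \eqref{eq:model}.

\begin{Lem}\label{lem:model}
Assume \eqref{eq:ou} with $b>0$, and \eqref{eq:model}. Put
$\kappa=1/(e^{2bT}-1)$ and $M(x)=M+\kappa(d/2+b|x|^2)$. Then for
$\varphi\in\Phi\cup\{\varphi^*\}$,
\begin{equation}\label{eq:domination}
 \pi^\varphi(y\,|\,x)\le e^{M(x)}\sfq_T(y\,|\,x),\qquad
 \int e^{b|y|^2/4}\,\pi^\varphi(y\,|\,x)\,\dd y\le e^{2M(x)+d}.
\end{equation}
Moreover, $|g_\varphi(x)|\le M(x)$ and $|f_\varphi(y)|\le2M+L|y|^2$, and
Assumption~\ref{as:lip} holds with
$\Lambda=1+\Lambda_0\big(1+4(2\E M(X)+d)/b\big)$.
\end{Lem}

\begin{proof}
By the Gibbs variational principle and $\cT_\infty\varphi=0$,
\[
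 \log\cT_T[e^\varphi](x)\ge-\KL\big(\cN(0,I_d/(2b)),\sfq_T(\cdot\,|\,x)\big)
 =-\frac d2\big(\kappa-\log(1+\kappa)\big)-b\kappa|x|^2 .
\]
Hence $M-M(x)\le\log\cT_T[e^\varphi](x)\le M$. This gives the bound on $g_\varphi$
and the first part of \eqref{eq:domination}. The bound on $f_\varphi$ is immediate.

Write $y=e^{-bT}x+\sigma\zeta$. Since $\sigma^2\le1/(2b)$,
\[
 \frac{b|y|^2}4\le\frac{|y|^2}{8\sigma^2}\le\frac{b\kappa|x|^2}2+\frac{|\zeta|^2}4 .
\]
For $\zeta\sim\cN(0,I_d)$ we have $\E e^{|\zeta|^2/4}=2^{d/2}$, which gives the
second part of \eqref{eq:domination}.

Finally, take $J_1(y)=\Lambda_0(1+|y|^2)$ and
$J_0(x)=\Lambda_0(1+4(2M(x)+d)/b)$. Jensen's inequality and \eqref{eq:domination}
give $\int J_1(y)\pi^\varphi(y\,|\,x)\dd y\le J_0(x)$. In particular,
$\E J_1(Y)\le\E J_0(X)$. By Jensen's inequality again,
\[
 g_{\varphi_\theta}(x)-g_{\varphi_{\theta'}}(x)
 =\log\int e^{\varphi_\theta(y)-\varphi_{\theta'}(y)}
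 \pi^{\varphi_{\theta'}}(y\,|\,x)\,\dd y
 \ge-J_0(x)|\theta-\theta'|_\infty .
\]
Exchanging $\theta$ and $\theta'$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

\subsection{Proof Insights}

Write
\[
 \G_0u=\frac1n\sum_{j=1}^nu(Z_j)-\E u(X),\qquad
 \G_1u=\frac1n\sum_{i=1}^nu(Y_i)-\E u(Y).
\]
Since $\KL(\pi^*,\pi^\varphi)=\E g_\varphi(X)-\E f_\varphi(Y)$, we have
\begin{equation}\label{eq:fluct}
 \widehat\cL(\varphi)-\widehat\cL(\varphi^*)-\KL(\pi^*,\pi^\varphi)
 =\G_0g_\varphi-\G_1f_\varphi .
\end{equation}
The divergence controls $\|h_\varphi\|$, that is, the difference
$f_\varphi(Y)-g_\varphi(X)$. With unpaired data, the two terms fluctuate
separately. The proof in \cite{PSNB} bounds the variance of each by means of
mixing. This is impossible in general: on a nearly isolated cluster, $f_\varphi$
and $g_\varphi$ can equal the same large constant while $h_\varphi$ is tiny.

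We show that there are few such directions. We split $g_\varphi$ into a part of
small variance and the image of $h_\varphi$ under one Hilbert--Schmidt operator,
which does not depend on $\varphi$. The fluctuation of the second part is bounded
without a union bound over $\Phi$.

\begin{Lem}\label{lem:decomp}
Let Assumptions \ref{as:kernel} and \ref{as:envelope} hold, and fix $s>0$ and
$\lambda\in(0,1]$. There is a measurable family of nonnegative functions
$k_x\in L_2(\pi^*)$ with the following properties.
\begin{enumerate}
\item[(a)] $\|k_x\|^2\le16\lambda s$ for $\rho_0$-almost all $x$, and
$\E\|k_X\|^2\le16\lambda s\,\eta(s)$.
\item[(b)] If $|h(x',y)|\le A_0(x')+A_1(y)$ with $A_0,A_1\ge0$, then
\[
 |\langle k_x,h\rangle|\le4\,\E A_0(X)+\E[A_1(Y)\,|\,X=x].
\]
\item[(c)] For every $\varphi\in\Phi$, the function
$u_\varphi(x)=g_\varphi(x)-\langle k_x,h_\varphi\rangle$ satisfies
\[
 \sd\big(u_\varphi(X)\big)\le\frac{5\|h_\varphi\|}{\sqrt\lambda}
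 +2B\sqrt{\eta(s)}+\frac{5B}{\sqrt n}.
\]
\end{enumerate}
\end{Lem}

The lemma is proved in Appendix~\ref{sec:decomp}. The parameter $\lambda$ trades
the variance against the Hilbert--Schmidt norm, and its optimal value produces the
term $\sqrt{H\eta/n}$.

\subsection{Rigorous proof}\label{sec:proof}

Assumption~\ref{as:envelope} and the inequality $e^z\ge1+z+z^2/2$, $z\ge0$, give
\begin{equation}\label{eq:xi}
 \E\xi_i\le B/n,\qquad \E\xi_i^2\le2B^2/n,\qquad i=0,1.
\end{equation}
Set
\[
 s=\frac nt,\qquad \eta=\eta(s),\qquad
 \lambda=1\wedge\sqrt{\frac H{n\eta}},\qquad
 \eps_n=\frac Hn+\sqrt{\frac{H\eta}n}.
\]
Checking the cases $\lambda=1$ and $\lambda<1$, we see that $\lambda\eta\le\eps_n$
and $H/(\lambda n)\le\eps_n$.

\step{Step 1: uniform concentration.}
With $k_x$ from Lemma~\ref{lem:decomp},
\[
 \G_0g_\varphi=\G_0u_\varphi+\langle\G_0k,h_\varphi\rangle .
\]
We use Bernstein's inequality in a separable Hilbert space
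\cite[Theorem~3.3]{Pinelis}: the mean of $n$ i.i.d.\ centered vectors with norm at
most $c$ and second moment at most $v$ has norm $\lesssim\sqrt{vt/n}+ct/n$ with
probability at least $1-2e^{-t}$. By part (a), with this probability,
\begin{equation}\label{eq:hs}
 \|\G_0k\|\lesssim\sqrt{\frac{\lambda s\eta t}n}+\frac{t\sqrt{\lambda s}}n
 =\sqrt{\lambda\eta}+\sqrt{\frac{\lambda t}n}\lesssim\sqrt{\eps_n}.
\end{equation}

Next we check that Lemma~\ref{lem:uniform} applies to the functions $u_\varphi$.
By part (b) and \eqref{eq:xi},
\[
 |u_\varphi|\le10B+\xi,\qquad \xi(x)=\xi_0(x)+\E[\xi_1(Y)\,|\,X=x].
\]
Convexity of the exponential gives $\E e^{\xi(X)/(2B)}\le1+1/n$. By part (b)
again, the map $\theta\mapsto u_{\varphi_\theta}(x)$ is Lipschitz with constant
$J_0(x)+4\Lambda+\E[J_1(Y)\,|\,X=x]$, whose mean is at most $6\Lambda$. We apply
Lemma~\ref{lem:uniform} with $A=10B$ and insert part (c). With probability at
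least $1-4e^{-t}$, for all $\varphi\in\Phi$,
\[
 |\G_0u_\varphi|\lesssim\sqrt{\frac Hn}
 \Big(\frac{\|h_\varphi\|}{\sqrt\lambda}+B\sqrt\eta+\frac B{\sqrt n}\Big)
 +\frac{BH}n
 \lesssim\sqrt{\eps_n}\,\|h_\varphi\|+B\eps_n .
\]

The proof of Lemma~\ref{lem:decomp} uses only the envelopes and the density of
$\pi^*$ with respect to $\rho_0\otimes\rho_T$. Exchanging the two coordinates
leaves $\Gamma$ unchanged, swaps $f_\varphi$ with $g_\varphi$, and changes the sign
of $h_\varphi$. So the same argument bounds $\G_1f_\varphi$. In total, with
probability at least $1-12e^{-t}=1-\delta$,
\begin{equation}\label{eq:step1}
 |\G_0g_\varphi|+|\G_1f_\varphi|\lesssim\sqrt{\eps_n}\,\|h_\varphi\|+B\eps_n
 \qquad\text{for all }\varphi\in\Phi .
\end{equation}

\step{Step 2: second moment of the log-likelihood ratio.}
For every real $z$,
\[
 z^2\le(2+|z|)(e^z-1-z).
\]
This is clear for $z\ge0$. For $z=-w<0$ it reads $(2+w)e^{-w}-2+w\ge0$. The left
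side vanishes at $w=0$ and has derivative $1-(1+w)e^{-w}\ge0$.

Since $\E e^{h_\varphi}=1$, we have
$\KL(\pi^*,\pi^\varphi)=\E(e^{h_\varphi}-1-h_\varphi)$. We use the above inequality
on $\{|h_\varphi|\le4B\}$. On the complement,
$|h_\varphi|\le2(|h_\varphi|-2B)\le2(\xi_0+\xi_1)$. With \eqref{eq:xi} this yields
\begin{equation}\label{eq:step2}
 \|h_\varphi\|^2\le6B\,\KL(\pi^*,\pi^\varphi)+32B^2/n .
\end{equation}

\step{Step 3: oracle inequality.}
Write $K(\varphi)=\KL(\pi^*,\pi^\varphi)$, which is finite, and
$\Upsilon=B\eps_n$. Since $\eps_n\ge1/n$, the bounds \eqref{eq:step1} and
\eqref{eq:step2} show that \eqref{eq:fluct} is
$\lesssim\sqrt{\Upsilon K(\varphi)}+\Upsilon$ in absolute value. As
$\widehat\varphi$ minimizes $\widehat\cL$, for every $\varphi\in\Phi$,
\[
 K(\widehat\varphi)-K(\varphi)\lesssim
 \sqrt{\Upsilon K(\widehat\varphi)}+\sqrt{\Upsilon K(\varphi)}+\Upsilon .
\]
Let $K(\varphi)$ tend to $\Delta$, and put $z=K(\widehat\varphi)-\Delta\ge0$. Then
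$z\lesssim\sqrt{\Upsilon z}+\sqrt{\Upsilon\Delta}+\Upsilon$. Absorbing the first
term by Young's inequality gives \eqref{eq:oracle}. \myendproof

\subsection{Proof of Lemma \ref{lem:decomp}}\label{sec:decomp}

Let $p(x,y)=\pi^*(x,y)/(\rho_0(x)\rho_T(y))$. After removing a null set from each
marginal space, $p$ is positive and finite. It differs from $\sfq_T$ by a factor
depending on $x$ and a factor depending on $y$, so
\begin{equation}\label{eq:cross}
 \Gamma=\frac{p(X,Y)\,p(X',Y')}{p(X,Y')\,p(X',Y)} .
\end{equation}

\step{Step 1: a typical second pair.}
Let $S$ be the event that $p(X',Y')\ge1/4$ and
$\E[1\wedge(\Gamma/s)\,|\,X',Y']\le\eta(s)$. We have
\[
 \p\big(p(X',Y')<1/4\big)=\int p\,\1\{p<1/4\}\,\dd(\rho_0\otimes\rho_T)\le1/4,
\]
so $\p(S)\ge1/4$ by \eqref{eq:eta}. Denote by $\p_S$ and $\E_S$ the probability and
expectation conditional on $S$. Under $\p_S$ the two pairs remain independent,
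$(X,Y)$ has law $\pi^*$, and the law of $(X',Y')$ is at most $4\pi^*$. Moreover,
$\E_S[1\wedge(\Gamma/s)]\le\eta(s)$, so
\begin{equation}\label{eq:trunc}
 \p_S(\Gamma>s)\le\eta(s),\qquad \E_S\big[\Gamma\1\{\Gamma\le s\}\big]\le s\,\eta(s).
\end{equation}
Partition the sample space into
\[
 E_1=\{p(X,Y')\ge\lambda\},\quad
 E_2=\{p(X,Y')<\lambda,\ \Gamma\le s\},\quad
 E_3=\{p(X,Y')<\lambda,\ \Gamma>s\}.
\]

\step{Step 2: the kernel.}
Consider the measure $\p_S\big((X',Y)\in\cdot\,,\,E_2\,\big|\,X=x\big)$. It is
dominated by $4\rho_0(x')\,p(x,y)\rho_T(y)\,\dd x'\dd y$. Hence it has a density
$k_x$ with respect to $\pi^*$, obtained by integrating out $y'$, and
\begin{equation}\label{eq:kernel}
 0\le k_x(x',y)\le\frac{4p(x,y)}{p(x',y)},\qquad
 \langle k_x,h\rangle=\E_S\big[h(X',Y)\1_{E_2}\,\big|\,X=x\big].
\end{equation}
Part (b) follows from the second formula. On $S\cap E_2$, identity
\eqref{eq:cross} gives
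\[
 \frac{p(X,Y)}{p(X',Y)}=\Gamma\,\frac{p(X,Y')}{p(X',Y')}\le4\lambda\Gamma .
\]
Taking $h=k_x$ in \eqref{eq:kernel}, we obtain
\[
 \|k_x\|^2\le16\lambda\,\E_S\big[\Gamma\1\{\Gamma\le s\}\,\big|\,X=x\big].
\]
Together with \eqref{eq:trunc}, this proves (a).

\step{Step 3: the remainder.}
We omit the index $\varphi$. By independence,
\[
 g(X)=\E_Sf(Y')-\E_S[h(X,Y')\,|\,X].
\]
Since $h$ is a sum of a function of $x$ and a function of $y$,
\[
 h(X,Y')=h(X,Y)+h(X',Y')-h(X',Y).
\]
We use this identity on $E_2$. By \eqref{eq:kernel}, its last term produces
$\langle k_X,h\rangle$. Therefore $u(X)=\E_Sf(Y')-\E_S[U\,|\,X]$, where
\[
 U=h(X,Y')\1_{E_1}+\big(h(X,Y)+h(X',Y')\big)\1_{E_2}+h(X,Y')\1_{E_3}.
\]
It follows that $\sd(u(X))\le(\E_SU^2)^{1/2}$. We bound the three terms of $U$ in
$L_2(\p_S)$.

The law of $(X,Y')$ is at most $4\rho_0\otimes\rho_T$, and
$\1\{p\ge\lambda\}\le p/\lambda$. So the first term has norm at most
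$2\|h\|/\sqrt\lambda$. The second has norm at most $\|h\|+2\|h\|$. The third is
bounded in absolute value by $2B\1\{\Gamma>s\}+\xi_0(X)+\xi_1(Y')$. By
\eqref{eq:trunc} and \eqref{eq:xi}, its norm is at most
$2B\sqrt{\eta(s)}+3\sqrt2\,B/\sqrt n$. Adding these bounds proves (c). \myendproof

\section{Upper bounds for the Ornstein--Uhlenbeck process}

\subsection{Proof of Theorem \ref{th:bounded}}

In Lemma~\ref{lem:model} we have $M(X)\le M_T$. Hence Assumption~\ref{as:lip}
holds with the stated $\Lambda$, and $\E e^{b|Y|^2/4}\le e^{2M_T+d}$. Applying
\eqref{eq:subexp} to $F=L|Y|^2$, we obtain Assumption~\ref{as:envelope} with
\[
 B=1+2M_T+\frac{4L}b(1+2M_T+d+\log n)
 \lesssim\Big(1\vee\frac Lb\Big)(M_T+d+\log n).
\]

It remains to bound $\E\Gamma$. Condition on $X$ and $X'$. If $Y$ and $Y'$ were
drawn from $\sfq_T(\cdot\,|\,X)$ and $\sfq_T(\cdot\,|\,X')$, then $\log\Gamma$ would
have law $\cN(w,2w)$, where $w=e^{-2bT}|X-X'|^2/\sigma^2\le4r^2$. By
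\eqref{eq:domination}, the actual conditional density is at most $e^{2M_T}$ times
larger. So for $k\ge1$,
\[
 \log\E\Gamma\le\frac1k\log\E\Gamma^k\le\frac{2M_T}k+4r^2(1+k)
 \le\frac{2M_T}k+8r^2k .
\]
Since $r^2\le2M_T$, we may take $k=\sqrt{2M_T}/r$. This gives
$\log\E\Gamma\le14r\sqrt{M_T}$. By Remark~\ref{rem:eta},
\[
 \sqrt{H\eta(n/t)/n}\le e^{7r\sqrt{M_T}}\sqrt{2Ht}/n,
\]
and Theorem~\ref{th:main} yields the first claim. If $e^{2bT}\ge1+d+bR^2(1+M)$,
then $M_T\le M+1$ and $r^2M_T\le2$. As $t\le H$, this gives \eqref{eq:new}.
\myendproof

\subsection{Proof of Theorem \ref{th:tails}(i)}

Fix $\tau'>\tau$, with $\tau'<1$ if $\tau<1$. Since $Q_0$ and $Q_1$ tend to
infinity, there is $\ell_0\ge1$ such that
\[
 a\big(Q_0(\ell)+Q_0(2)\big)\big(Q_1(\ell)+Q_1(2)\big)\le\tau'\ell
 \qquad\text{for }\ell\ge\ell_0 .
\]
The event $\{|X'|\le Q_0(2),\ |Y'|\le Q_1(2)\}$ has probability at least
$1-2e^{-2}>1/2$. On this event, \eqref{eq:tails} gives
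$\p(\log\Gamma>\tau'\ell\,|\,X',Y')\le2e^{-\ell}$ for $\ell\ge\ell_0$. Consequently,
\[
 \eta(s)\le\frac1s\int_0^s\big(1\wedge2e^{\ell_0}z^{-1/\tau'}\big)\,\dd z .
\]
The right side is at most $C/s$ if $\tau'<1$, and at most $Cs^{-1/\tau'}$ if
$\tau'>1$. Now apply Theorem~\ref{th:main}. \myendproof

\subsection{Proof of Theorem \ref{th:poincare}}

Fix $\varphi\in\Phi$ and omit the index. Let $\bar f$ be $f$ clipped to $[-B,B]$,
and put $w(x)=\int\bar f(y)\pi^*(y\,|\,x)\dd y$. The laws $\pi^*(\cdot\,|\,x)$ form
an exponential family with natural parameter $ax$ and an everywhere finite
normalizer. Thus $w$ is smooth, and
$\nabla w(x)=a\,\mathrm{Cov}(Y,\bar f(Y)\,|\,X=x)$. Clipping does not increase
variance, so
\[
 \Var(\bar f(Y)\,|\,X)\le B^2\wedge\E[h^2\,|\,X].
\]
By the Cauchy--Schwarz inequality and $|Y|^2\le V+(|Y|^2-V)_+$,
\[
 \E|\nabla w(X)|^2\le a^2\,\E\Big[\E\big[|Y|^2\,\big|\,X\big]\,
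 \Var(\bar f(Y)\,|\,X)\Big]\le a^2V\big(\|h\|^2+B^2/n\big).
\]
We also have $\Var\,\bar f(Y)=\E\,\Var(\bar f(Y)\,|\,X)+\Var\,w(X)$, and
$\E(f-\bar f)^2\le2B^2/n$, and $\sd\,g(X)\le\sd\,f(Y)+\|h\|$. The Poincar\'e
inequality therefore gives
\[
 \Var\,f(Y)+\Var\,g(X)\lesssim(1+a^2C_PV)\big(\|h\|^2+B^2/n\big).
\]
Applying Lemma~\ref{lem:uniform} directly to $\{f_\varphi\}$ and $\{g_\varphi\}$, we
obtain \eqref{eq:step1} with $\eps_n=(1+a^2C_PV)H/n$. Steps 2 and 3 of
Appendix~\ref{sec:proof} apply unchanged. \myendproof

\section{Minimax lower bounds}

Let $\Hel(P,Q)=\big(\int(\sqrt{\dd P}-\sqrt{\dd Q})^2\big)^{1/2}$. We use the
standard inequalities
\[
 \Hel^2\le\KL,\qquad \Hel^2/2\le\mathrm{TV}\le\Hel,\qquad
 \Hel^2(P^{\otimes n},Q^{\otimes n})\le n\Hel^2(P,Q).
\]
We also use Assouad's lemma \cite[Theorem~2.12]{Tsybakov}. It says that if data
laws are indexed by $\{0,1\}^D$ and neighbouring laws are within total variation
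$1/2$, then every estimator of the index has worst-case expected Hamming error at
least $D/4$.

In all examples below, $\log(\pi^\varphi/(\rho_0\sfq_T))$ is a sum of an integrable
function of $x$ and an integrable function of $y$. Its mean is then the same under
all couplings with the marginals of $\pi^\varphi$. So $\pi^\varphi$ is the
Schr\"odinger bridge between its own marginals.

\begin{Lem}\label{lem:lower}
There is an absolute constant $c_0\in(0,1/2]$ such that the following holds for
the kernel \eqref{eq:ou}. Let $1\le D\le d$, $1<N\le n$ and
$1/N\le\mu\le c_0/D$. Let $u,v,\eps>0$ satisfy
\[
 auv=\log N,\qquad \eps<(u\wedge v)/2,\qquad a\eps(u+v+\eps)\le1 .
\]
Then there are $\rho_0,\cY,\Phi$ with
$\mathcal R_n(\rho_0,\Phi)\gtrsim D\sqrt{\mu N}/n$ such that, for every
$\varphi^*\in\Phi$, Assumptions \ref{as:kernel}--\ref{as:lip} hold with
$B=\Lambda=1$, and
\[
 |X|\le u+\eps,\qquad |Y|\le v+\eps,\qquad
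 \p\big(|X|\vee|Y|>\eps\big)\lesssim D\mu,\qquad \eta(n)\lesssim D\mu N/n .
\]
\end{Lem}

\subsection{Proof of Theorem \ref{th:lower}}

Apply Lemma~\ref{lem:lower} with $N=n$, $\mu=c\eta_0/D$ and any admissible
$u,v,\eps$. For a small absolute constant $c$ we get $\mu\le c_0/D$ and
$\eta(n)\le\eta_0$. The condition $\mu\ge1/N$ holds if $C=1/c$. The risk is
$\gtrsim\sqrt{D\eta_0/n}$, and this is at least $D/n$. \myendproof

\subsection{Proof of Theorem \ref{th:tails}(ii) and (iii)}

\step{Step 1: the exponent $\beta=1$.}
Let $\cY$ be a centered ball of radius
$\eps\le Q_0(1)\wedge Q_1(1)\wedge a^{-1/2}$, and let $\rho_0$ be uniform on it.
Take $\varphi_\theta(y)=|y|^2/(2\sigma^2)+\theta\1\{y_1>0\}$ for $\theta\in[0,1]$.
Given any $x\in\cY$, both half-balls have conditional probability $\asymp1$. Hence
$\Hel(\pi^{\varphi_\theta},\pi^{\varphi_0})\asymp\theta$, and the distance between
the target marginals is no larger. Assouad's lemma for $\theta\in\{0,c/\sqrt n\}$
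gives $\mathcal R_n\gtrsim1/n$.

\step{Step 2: the slow phase.}
Let $1<\tau'<\tau''<\tau$ and $\ell=(\log n)/\tau'$. For large $n$,
\[
 \gamma^2:=\frac{\log n}{aQ_0(\ell)Q_1(\ell)}\le\frac{\tau'}{\tau''}<1 .
\]
Apply Lemma~\ref{lem:lower} with
\[
 D=1,\qquad N=n,\qquad \mu=ce^{-\ell},\qquad u=\gamma Q_0(\ell),\qquad
 v=\gamma Q_1(\ell).
\]
Since $\tau'>1$, we have $\mu\ge1/n$ for large $n$. Choose an admissible
$\eps\le(1-\gamma)(Q_0(1)\wedge Q_1(1))$, and choose the absolute constant $c$ so
that $\p(|X|\vee|Y|>\eps)\le e^{-\ell}/2$.

At levels $\ell'\ge\ell$ the probabilities in \eqref{eq:tails} vanish. At levels
$\ell'<\ell$ they are at most $e^{-\ell}/2\le e^{-\ell'}/2$. Thus \eqref{eq:tails}
holds with a spare factor $1/2$, and
\[
 \mathcal R_n\gtrsim\sqrt{\mu/n}\asymp n^{-1/2-1/(2\tau')}.
\]
This proves (ii).

\step{Step 3: the model \eqref{eq:model}.}
In the sub-Gaussian case, $|X|^2$ and $|Y|^2$ are sub-exponential. So
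Lemma~\ref{lem:model} and \eqref{eq:subexp} give $B,\Lambda=\cO(\log n)$.

For the lower bound we extend the potentials \eqref{eq:construction} used in
Step~2 to $\R^d$. Now $u$ and $v$ are of order $\sqrt{\log n}$, and we may take
$\eps=1/\log n$. On $\cY$ we have $|\varphi_\theta|=\cO(\log n)$. For
$x\in\operatorname{supp}\rho_0$, the central ball alone gives
$\cT_T[e^{\varphi_\theta}](x)\ge n^{-C_1}$, with $C_1$ independent of $n$. Outside
$\cY$, put
\[
 \varphi_\theta(y)=-C_2\log n-|y|^2/(2v_1^2).
\]
For large $C_2$, the new conditional density of $Y$ outside $\cY$ is at most
$n^{-2}$ times the density of $\cN(0,v_1^2I_d)$. On $\cY$ it is at most the old one.
Since $\cN(0,v_1^2I_d)$ obeys the tail bound with $Q_1$, the spare factor $1/2$
preserves \eqref{eq:tails}.

Each coupling moves by at most $n^{-2}$ in total variation, hence by at most
$\sqrt2/n$ in $\Hel$. Each data law moves by at most $1/n$ in total variation. In
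the proof of Lemma~\ref{lem:lower}, the two data laws are within total variation
$1/4$, and for $N=n$ the two couplings are at distance $\Hel\gtrsim n^{-1/2}$. So
that proof gives the same bound for large $n$.

Finally, subtract the constant $\cT_\infty\varphi_\theta$ from $\varphi_\theta$. It
is $\cO(\log n)$ and $1$-Lipschitz in $\theta$, and it does not change the
coupling. Then \eqref{eq:model} holds with $M=\cO(\log n)$, $L=1/(2v_1^2)$ and
$\Lambda_0=2$. \myendproof

\subsection{Proof of Lemma \ref{lem:lower}}

\step{Step 1: construction.}
Let $e_1,\dots,e_D$ be orthonormal vectors and $e_0=0$. For $0\le j\le D$, let
$U_j$ and $V_j$ be the balls of radius $\eps$ centered at $ue_j$ and $ve_j$. Each
family is disjoint. Let $\rho_0$ be uniform on each $U_j$, with mass $\mu$ for
$j\ge1$ and mass $1-D\mu$ for $j=0$. Put $\cY=\bigcup_jV_j$ and
$\omega=\sqrt{\mu/N}$, so that
\[
 1/N\le\omega\le\mu,\qquad D\omega\le1,\qquad \omega N=\mu/\omega .
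\]
For $\theta\in[0,1]^D$, define
\begin{equation}\label{eq:construction}
 \varphi_\theta(y)=\frac{|y|^2}{2\sigma^2}
 +\sum_{j=1}^D(\theta_j+\log\omega)\1_{V_j}(y).
\end{equation}
Both $\varphi_\theta$ and $\log\cT_T[e^{\varphi_\theta}]$ are $1$-Lipschitz in
$\theta$ for $|\cdot|_\infty$. So the assumptions hold with $B=\Lambda=1$.

Write $\pi_\theta=\pi^{\varphi_\theta}$, and let $\rho_\theta$ be its second
marginal. The conditional density $\pi_\theta(y\,|\,x)$ is proportional to
$e^{ax^\top y}$ on $V_0$ and to $\omega e^{\theta_j}e^{ax^\top y}$ on $V_j$,
$j\ge1$. For $x\in U_i$ and $y\in V_j$, up to a factor $e$ we have
$e^{ax^\top y}=N$ if $i=j\ge1$, and $e^{ax^\top y}=1$ otherwise. Thus the
probabilities $P_j(x)=\pi_\theta(V_j\,|\,x)$ satisfy
\begin{equation}\label{eq:P}
\begin{aligned}
 &\text{on }U_0:&&P_0\asymp1,\qquad P_j\asymp\omega\quad(j\ge1),\\
 &\text{on }U_k,\ k\ge1:&&P_k\asymp1,\qquad1-P_k\lesssim\omega/\mu,\qquad
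 P_j\lesssim1/N\le\omega\quad(j\ne0,k).
\end{aligned}
\end{equation}
Also, $\pi_\theta(y\,|\,x)\asymp P_j(x)/\mathrm{vol}(V_0)$ for $y\in V_j$.

The bounds on $|X|$ and $|Y|$ are clear. By \eqref{eq:P}, the complement of
$U_0\times V_0$ has probability $\lesssim D\mu$, which is below $1/2$ if $c_0$ is
small. When $(X',Y')\in U_0\times V_0$, we have $\Gamma\le e^4$ for $X\in U_0$, and
$\Gamma\le e^4N$ in all cases. Hence
$\eta(n)\lesssim(1+D\mu N)/n\lesssim D\mu N/n$.

\step{Step 2: the marginals are close.}
Fix $k\ge1$. Differentiation gives
\[
 \partial_{\theta_k}\pi_\theta(y\,|\,x)
 =\pi_\theta(y\,|\,x)\big(\1_{V_k}(y)-P_k(x)\big).
\]
Put $w_j=\E\big[P_j(X)\,|\1\{j=k\}-P_k(X)|\big]$. Then
$|\partial_{\theta_k}\rho_\theta|\lesssim w_j/\mathrm{vol}(V_0)$ on $V_j$. By
\eqref{eq:P}, we have $\rho_\theta\gtrsim\mu/\mathrm{vol}(V_0)$ on $\cY$, and
\[
 \sum_{j=0}^Dw_j=2\,\E\big[P_k(X)(1-P_k(X))\big]
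 \lesssim\omega+\mu\cdot\frac\omega\mu=2\omega .
\]
Therefore
\[
 \int\frac{(\partial_{\theta_k}\rho_\theta)^2}{\rho_\theta}
 \lesssim\frac1\mu\sum_{j=0}^Dw_j^2\lesssim\frac{\omega^2}\mu=\frac1N .
\]
Integrating $\partial_{\theta_k}\sqrt{\rho_\theta}$, we get
$\Hel(\rho_\theta,\rho_{\theta'})\lesssim|\theta-\theta'|/\sqrt N$ whenever
$\theta$ and $\theta'$ differ in one coordinate.

\step{Step 3: the couplings are far apart.}
Fix $x\in U_0$. Let $r_j$ and $r_j'$ be the values of $\sqrt{P_j(x)}$ under
$\theta$ and $\theta'$. For $j\ge1$ we have $r_j=r_0\alpha_je^{\theta_j/2}$, where
$\alpha_j^2\asymp\omega$ and $\alpha_j$ does not depend on $\theta$. Hence
\[
 r_0\alpha_j\big(e^{\theta_j/2}-e^{\theta'_j/2}\big)
 =(r_j-r_j')-(r_0-r_0')\alpha_je^{\theta_j'/2}.
\]
Square this identity and sum over $j\ge1$. Since $r_0\asymp1$ and $D\omega\le1$,
we obtain $\omega|\theta-\theta'|^2\lesssim\sum_{j=0}^D(r_j-r_j')^2$. Passing to
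the partition $\{V_j\}$ can only decrease the Hellinger distance. Integration over
$U_0$, which has mass at least $1/2$, gives
\[
 \Hel^2(\pi_\theta,\pi_{\theta'})\gtrsim\omega\,|\theta-\theta'|^2 .
\]

\step{Step 4: Assouad's lemma.}
Restrict $\theta$ to $\{0,z\}^D$, where $z=c\sqrt{N/n}$. The sample from $\rho_0$
has the same law for all $\theta$. By Step~2, for a small absolute constant $c$,
neighbouring data laws are within total variation $1/4$. Given an estimator
$\widetilde\pi$, let $\widetilde\theta$ be a vertex minimizing
$\Hel(\pi_{\widetilde\theta},\widetilde\pi)$. By the triangle inequality and
Step~3,
\[
 \KL(\pi_\theta,\widetilde\pi)\ge\Hel^2(\pi_\theta,\widetilde\pi)
 \ge\tfrac14\Hel^2(\pi_\theta,\pi_{\widetilde\theta})
 \gtrsim\omega\,|\theta-\widetilde\theta|^2 .
\]
Assouad's lemma now gives
$\mathcal R_n\gtrsim D\omega z^2\asymp D\sqrt{\mu N}/n$. \myendproof

\section{Auxiliary results}

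The following is a version of the standard net argument.

\begin{Lem}\label{lem:uniform}
Let $P_n$ be the empirical measure of $n$ i.i.d.\ draws from $P$, and let
$A,\Lambda,t\ge1$. Suppose that functions $u_\theta$,
$\theta\in\Theta\subseteq[-1,1]^D$, satisfy
\[
 |u_\theta|\le A+\xi,\qquad |u_\theta-u_{\theta'}|\le J|\theta-\theta'|_\infty,
\]
where $\xi\ge0$, $Pe^{\xi/A}\le1+1/n$ and $PJ\le6\Lambda$. Put
$H=D\log(3\Lambda n)+t$. With probability at least $1-4e^{-t}$, for all
$\theta\in\Theta$,
\[
 |(P_n-P)u_\theta|\lesssim\sd(u_\theta)\sqrt{\frac Hn}+\frac{AH}n .
\]
\end{Lem}

\begin{proof}
Let $\bar u_\theta$ be $u_\theta$ clipped to $[-A,A]$. Then
$|u_\theta-\bar u_\theta|\le\xi$ and $\sd(\bar u_\theta)\le\sd(u_\theta)$. We have
$P\xi\le A/n$ and $\E e^{nP_n\xi/A}\le(1+1/n)^n\le e$. By Markov's inequality,
$P_n\xi\le A(1+t)/n$ with probability at least $1-e^{-t}$.

Cut $[-1,1]^D$ into at most $(3\Lambda n)^D$ cubes of side at most
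$1/(\Lambda n)$. In each cube that meets $\Theta$, select one point of $\Theta$. If
$\theta'$ is the point selected in the cube of $\theta$, then
\[
 |\bar u_\theta-\bar u_{\theta'}|\le w:=\frac J{\Lambda n}\wedge2A,\qquad
 Pw\le\frac6n,\qquad Pw^2\le\frac{12A}n .
\]
The one-sided Bernstein inequality gives $P_nw\lesssim At/n$ with probability at
least $1-e^{-t}$. Bernstein's inequality and a union bound show that, with
probability at least $1-2e^{-t}$, all selected points satisfy
\[
 |(P_n-P)\bar u_{\theta'}|\lesssim\sd(\bar u_{\theta'})\sqrt{H/n}+AH/n .
\]
It remains to use $\sd(\bar u_{\theta'})\le\sd(u_\theta)+\sqrt{12A/n}$ and
\[
 |(P_n-P)u_\theta|\le|(P_n-P)\bar u_{\theta'}|+(P_n+P)(w+\xi).\qedhere
\]
\end{proof}

\end{document}
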